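\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ta}{\tilde{a}}
\newcommand{\bx}{\bar{x}}
\newcommand{\by}{\bar{y}}
\newcommand{\bu}{\bar{u}}
\newcommand{\bN}{\bar{N}}
\newcommand{\bR}{\bar{R}}
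\newcommand{\bC}{\bar{C}}
\newcommand{\cor}{\mathrm{cor}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Sharp Threshold for the Convergence of Tensor Power Iteration on Random Overcomplete Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tensor power iteration finds a component of an orthogonal tensor in logarithmically many steps. Wu and Zhou showed that this fails for a random fourth order tensor with $k$ components in dimension $d$ when $k\asymp d^c$ and $3/2<c<2$. We determine where logarithmic convergence ends.

For whitened Gaussian components the threshold is $k=18\,d\log^2 d$. Let $k\sim\kappa\, d\log^2 d$. If $\kappa<18$, a single random start recovers a component in $O(\log d)$ steps with high probability. If $\kappa>18$, the probability of doing so is at most $d^{1-\sqrt{\kappa/18}+o(1)}$, and this exponent is sharp. Without whitening there is also a sharp threshold $\kappa_* d\log^2 d$. Its constant is given by a variational formula and lies between $27/4$ and $18$.

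On the time scale $\sqrt{k/d}$ the iterates follow the gradient flow of a spherical spin glass, and they do not approach any component. Recovery happens when a large deviation drives the overlap with one component to blow up. The main tool is a cavity lemma that stays accurate on such rare events. The constant $18$ comes from an exact evaluation of the cheapest blow-up.
\end{abstract}

\tableofcontents

\section{Introduction}

The method of moments reduces many estimation problems to the recovery of vectors $\ta_1,\dots,\ta_k\in\R^d$ from the tensor
\[
\bT=\sum_{i=1}^k \ta_i\otimes\ta_i\otimes\ta_i\otimes\ta_i .
\]
The tensor is \emph{overcomplete} if $k>d$. For random components, algebraic, sum-of-squares and spectral algorithms solve this problem in polynomial time for $k$ up to about $d^2$ \cite{DLCC07,MSS16,HSS19}. A much simpler method is \emph{tensor power iteration}. It starts from a uniformly random unit vector $\tx_0$ and sets
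\begin{equation}\label{eq:TPI}
\tx_{t+1}=\frac{\bT(I,\tx_t,\tx_t,\tx_t)}{\|\bT(I,\tx_t,\tx_t,\tx_t)\|},\qquad \bT(I,x,x,x)=\sum_{i=1}^k\ip{\ta_i}{x}^3\ta_i .
\end{equation}
This is an ascent method for $\cS(x)=\sum_i\ip{\ta_i}{x}^4$ on the unit sphere. We measure its progress by
\[
\cor_t=\max_{i\le k}\frac{|\ip{\ta_i}{\tx_t}|}{\|\ta_i\|}.
\]

Let $a_1,\dots,a_k$ be independent standard Gaussian vectors in $\R^d$, and let $\Sigma=\frac1k\sum_i a_ia_i^\sT$. We consider two models. In the \emph{raw model} $\ta_i=a_i$. Up to scaling, this is the model of Ge and Ma \cite{GM17} and of Wu and Zhou \cite{WZ22}. In the \emph{whitened model} $\ta_i=\Sigma^{-1/2}a_i$. Whitening by the second moment matrix is the standard first step of the tensor power method \cite{AGH14}. When $k\le d$ it makes the components orthogonal, and then logarithmically many iterations suffice. When $k>d$ it turns them into a uniformly random tight frame.

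Wu and Zhou \cite{WZ22} refuted the belief that logarithmic convergence persists throughout $d\ll k\ll d^2$. They proved that in the raw model with $d^{3/2}\ll k\ll d^2$, no component is found in $o(k^{2/3}d^{-1}(\log k)^{-1/3})$ steps. Their simulations show a success region that extends to $k\approx d^2$, and they left open the problem of proving a positive result. This raises two questions. Does a single random start succeed for any $k\gg d$? If so, at what rank does fast convergence stop?

\subsection{Main results}

We answer both questions.

\begin{thm}[Sharp threshold, informal, see Theorems~\ref{thm:prob} and~\ref{thm:const}]\label{thm:inf1}
There is a constant $\kappa_*$, equal to $18$ in the whitened model and lying in $[27/4,18]$ in the raw model, with the following property. Suppose that $k/(d\log^2d)\to\kappa\in(0,\infty)$.
\begin{enumerate}
\item If $\kappa<\kappa_*$, then with high probability $\cor_t=1-o(1)$ for all $t\ge C(\kappa)\log d$.
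\item If $\kappa>\kappa_*$, then for every constant $C$, the probability of reaching a fixed positive correlation within $C\log d$ steps is at most $d^{1-\sqrt{\kappa/\kappa_*}+o(1)}$. This exponent is attained in the limit $C\to\infty$.
\end{enumerate}
\end{thm}

The threshold is a consequence of a description of the iteration on its natural time scale, which is $\sqrt{k/d}$ steps.

\begin{thm}[Dynamics, informal, see Theorems~\ref{thm:prob} and~\ref{thm:flow}]\label{thm:inf2}
Suppose that $k=\Omega(d\log^2 d)$ and $k=d^{1+o(1)}$. There is a continuous function $\cI$ such that the probability of recovery within $\tau\sqrt{k/d}$ steps is
\[
(1-o(1))\min\Big\{1,\ k\exp\big(-(\cI(\tau)+o(1))\sqrt{k/d}\,\big)\Big\}.
\]
Until recovery becomes likely, the overlaps of the iterates and the values of $\cS$ follow the gradient flow of a spherical spin glass.
\end{thm}

The threshold is hard to see in simulations. Indeed $\frac{27}{4}d\log^2d>d^2$ for $2\le d\le180$, and $18\,d\log^2d>d^2$ for $2\le d\le 800$. Our negative results cover $O(\sqrt{k/d})$ steps, with an arbitrary constant. We do not determine what happens after an arbitrary polynomial number of steps.

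\medskip
\noindent{\bf Related work.}
For random third order tensors, Sharan and Valiant \cite{SV17} prove convergence from a random start when $k=o(d)$. Anandkumar, Ge and Janzamin reach $k=O(d)$ using polynomially many spectral initializations \cite{AGJ15}, and larger $k$ using a start that is already correlated with a component \cite{AGJ17}. For fourth order tensors, Ge and Ma \cite{GM17} show that the local maxima of $\cS$ above the level $3k+C\sqrt{kd}$ are close to components. The scale $d\log^2d$ appears in their work as a lower bound assumed on $k$. They do not show that the iteration reaches this level. To our knowledge, no published result proves convergence from one random start with $k/d\to\infty$, or identifies the order of the threshold. For tensor PCA, where there is a single spike and the noise is Gaussian, a sharp analysis of power iteration is given in \cite{WZ24}.

The limiting equations below are the zero temperature equations of Cugliandolo and Kurchan \cite{CK93}. They were established for spin glass dynamics in \cite{BDG06}, and we use the expansion of the response in noncrossing pairings from that work. Dynamics in these models is predicted to approach marginally stable states \cite{CK93,FZ23}. Sellke \cite{Sel23} proves this for low temperature Langevin dynamics in pure models. We need a weak version for the gradient flow and include a short proof.

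\medskip
\noindent{\bf Proof technique.}
We remove a small set of components and restore it by linear response. This is the dynamical cavity method \cite{ABUZ18}; see \cite{CCM21,BHX23} for rigorous mean field descriptions of iterative algorithms with $k\asymp d$. Recovery is decided by the few most atypical components, so we need a description that holds for all small sets at once and survives polynomially large overlaps. It reduces each overlap to a scalar Volterra equation with Gaussian forcing.

We evaluate the cost of blow-up in that equation in a Hilbert space spanned by trees, in the spirit of the tree expansions of \cite{JP24}. The lower bound on the cost is a Cauchy--Schwarz argument over the heights of the trees. It parallels the formula for the algorithmic threshold of spherical spin glasses \cite{Sub21,HS21}. In the whitened model the flow attains this bound because it approaches marginal stability.

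\medskip
\noindent{\bf Organization.}
Section~\ref{sec:prelim} introduces the limiting flow and the cavity lemma. Section~\ref{sec:overview} contains the formal statements and a sketch of the proof, and Section~\ref{sec:conclusion} lists open problems. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. Scalar functions act on vectors coordinatewise. We write
\[
\alpha=k/d,\qquad \eps=\alpha^{-1/2},
\]
and we assume throughout that, as $d\to\infty$,
\begin{equation}\label{eq:regime}
k=d^{1+o(1)},\qquad \frac{k}{d\log^2d}\to\kappa\in(0,\infty].
\end{equation}
We write $X\prec Y$ if $|X|\le d^{o(1)}Y$, uniformly in all indices. In particular $\alpha^C\prec1$ for every constant $C$. An event holds \emph{with overwhelming probability} if its complement has probability at most $\exp(-d^{c})$ for some $c>0$ and all large $d$. This is smaller than $e^{-C/\eps}$ for every $C$, so such complements are negligible in all our estimates. Constants $c,C$ may depend on every parameter that is fixed before $d\to\infty$.

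\subsection{Tensor power iteration}

Let $\omega=0$ in the raw model and $\omega=1$ in the whitened model. Let $A\in\R^{k\times d}$ have rows $a_i^\sT$, and put $B=\Sigma^{-\omega}$ and $f(y)=y^3/3$. For a deterministic unit vector $x_0$, define unit vectors $x_t$ by
\begin{equation}\label{eq:iter}
y_t=Ax_t,\qquad N_tx_{t+1}=\tfrac1k BA^\sT f(y_t),\qquad N_t>0.
\end{equation}
Then $\tx_t=\Sigma^{\omega/2}x_t/\|\Sigma^{\omega/2}x_t\|$ solves \eqref{eq:TPI}. It suffices to study this solution. For $\omega=0$ this follows from rotational invariance.

For $\omega=1$, let $\Pi$ be the projection onto the column space $V$ of $A$. For any solution of \eqref{eq:TPI}, the unit vectors $v_t=k^{-1/2}A\Sigma^{-1/2}\tx_t$ satisfy $v_{t+1}\propto\Pi v_t^3$. Moreover,
\[
\cor_t=\max_i\frac{|v_{i,t}|}{\sqrt{\Pi_{ii}}},\qquad \cS(\tx_t)=k^2\|v_t\|_4^4,\qquad \ip{\tx_t}{\tx_s}=\ip{v_t}{v_s}.
\]
These quantities are therefore functions of $(V,v_0)$. Under either initialization the law of this pair is invariant under rotations of $\R^k$, and there is only one such law.

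\subsection{Intuition behind the threshold}

Each step of \eqref{eq:iter} moves $x_t$ by about $\eps$, as observed in \cite{WZ22}. A typical overlap $y_{i,t}=\ip{a_i}{x_t}$ is thus a Gaussian process that decorrelates in about $1/\eps$ steps. The $i$-th term of \eqref{eq:iter} adds about $\eps^2y_{i,t}^3/3$ to this overlap in each step. Over $1/\eps$ steps, this drift is comparable to the overlap itself when $y_{i,t}^2\asymp1/\eps$. Above that level the drift takes over and the overlap explodes.

A Gaussian process reaches this level with probability $e^{-c/\eps}$, and there are $k$ components. The transition should therefore occur when $\log k\asymp\sqrt{k/d}$. To find the constant we need the covariance of the Gaussian process. We also need to know how long the iteration remembers a push. Both are supplied by the following flow.

\subsection{The limiting flow}\label{sec:flow}

Let $\cH$ be the real Hilbert space with an orthonormal basis indexed by the finite rooted ordered trees in which every vertex has zero, one or three children. Let $e_\circ$ correspond to the tree with one vertex. Joining one or three trees under a new root defines isometries $J_1:\cH\to\cH$ and $J_3:\cH^{\otimes3}\to\cH$. Their ranges are orthogonal to each other and to $e_\circ$. Put
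\[
W(z)=\sqrt{1-\omega}\,J_1z+\sqrt{2/3}\,J_3z^{\otimes3},\qquad h(z)=\ip{z}{W(z)},\qquad \nu(q)=(1-\omega)q+\tfrac23q^3 .
\]
Thus $\ip{W(z)}{W(z')}=\nu(\ip{z}{z'})$. Let $z_s$ be the gradient flow of the polynomial $h$ on the unit sphere:
\[
\dot z_s=\nabla h(z_s)-\rho(s)z_s,\qquad \rho(s)=\ip{z_s}{\nabla h(z_s)},\qquad z_0=e_\circ .
\]
Its \emph{correlation} is $\sC(s,r)=\ip{z_s}{z_r}$. For $r\le s$, its \emph{response} is
\begin{equation}\label{eq:Rdef}
\sR(s,r)=e^{-\int_r^s\rho}\sum_{m\ge0}\sum_{\pi}\int_{r<v_1<\dots<v_{2m}<s}\ \prod_{\{i,j\}\in\pi}\nu'(\sC(v_i,v_j))\,dv .
\end{equation}
Here $\pi$ runs over the noncrossing pairings of $\{1,\dots,2m\}$, and the term $m=0$ is $1$. There are at most $4^m$ pairings and $\nu'\ge0$, so $\sR$ is positive and locally Lipschitz. By Lemma~\ref{lem:CK},
\begin{equation}\label{eq:CK}
\begin{split}
\partial_s\sC(s,r)&=-\rho(s)\sC(s,r)+\int_0^r\sR(r,v)\nu(\sC(s,v))\,dv+\int_0^s\sR(s,v)\nu'(\sC(s,v))\sC(v,r)\,dv,\\
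\partial_s\sR(s,r)&=-\rho(s)\sR(s,r)+\int_r^s\sR(s,v)\nu'(\sC(s,v))\sR(v,r)\,dv,\\
\rho(s)&=\int_0^s\sR(s,v)\big[\nu(\sC(s,v))+\sC(s,v)\nu'(\sC(s,v))\big]\,dv .
\end{split}
\end{equation}
These are the Cugliandolo--Kurchan equations of the pure $4$-spin model if $\omega=1$, and of a mixed $(2+4)$-spin model if $\omega=0$.

For $g\in\cH$, let $Y^g$ be the solution of
\begin{equation}\label{eq:volterra}
Y(s)=\ip{g}{z_s}+\frac13\int_0^s\sR(s,r)Y(r)^3\,dr
\end{equation}
on its maximal interval of existence $[0,\tau_*(g))$. The \emph{cost of blow-up by time $\tau$} is
\begin{equation}\label{eq:I}
\cI(\tau)=\inf\big\{\tfrac12\|g\|^2:\ \tau_*(g)\le\tau\big\}.
\end{equation}

\subsection{The cavity lemma}

Fix $\tau>0$, $M\ge1$ and $\delta\in(0,10^{-3}]$. Put $T=\lfloor\tau/\eps\rfloor$ and $L=M\eps^{-1/2}$. Let $f_L$ be the odd function with $f_L'(y)=\min\{y^2,L^2\}$. The \emph{truncated iteration} $(\bx_t,\by_t,\bN_t)$ is \eqref{eq:iter} with $f_L$ in place of $f$. An index $i$ is \emph{active} if $\max_{t\le T}|\by_{i,t}|>L-1$. A subset of $[k]=\{1,\dots,k\}$ is \emph{small} if it has at most $d^\delta$ elements.

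An \emph{environment} consists of vectors $\xi_0=x_0,\xi_1,\dots,\xi_T\in\R^d$ and numbers $(K_{t,s})_{0\le s<t\le T}$ such that
\begin{equation}\label{eq:env}
|\ip{\xi_t}{\xi_s}-\sC(\eps t,\eps s)|\le C_0\eps^{1/2},\quad |K_{t,s}-\sR(\eps t,\eps s)|\le C_0\eps^{1/2},\quad |K_{t+1,s}-K_{t,s}|\le C_0\eps .
\end{equation}
Here $C_0=C_0(\tau,M)$ is a sufficiently large constant.

\begin{lem}[Cavity lemma]\label{lem:cavity}
For every nonempty small set $\cB$ there is an environment $(\xi^\cB,K^\cB)$ that depends only on $(a_j)_{j\notin\cB}$, such that the following holds with overwhelming probability.
\begin{enumerate}
\item[(i)] For all small $\cB$, all $i\in\cB$ and all $t\le T$, we have $|\by_{i,t}|\le d^\delta$,
\[
\|\xi_t^\cB-\xi_t^{\{i\}}\|+|\ip{a_i}{\xi_t^\cB-\xi_t^{\{i\}}}|\le d^{-1/5},
\]
and
\begin{equation}\label{eq:site}
\by_{i,t}=\ip{a_i}{\xi_t^\cB}+\eps^2\sum_{s<t}K^\cB_{t,s}f_L(\by_{i,s})+O(d^{-1/5}).
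\end{equation}
\item[(ii)] Let $\cA$ be any small set that contains all active indices, and let $t_0=\inf\{t:\|y_t\|_\infty>d^{10\delta}\}$. For $t\le\min\{t_0,T\}$,
\[
\max_{j\notin\cA}|y_{j,t}|\le L,\qquad \|y_t-\by_t\|\le d^{\delta}\max_{s<t}\|y_s\|_\infty^3 .
\]
For these $t$, all $i\in\cA$ and all small $\cB\ni i$, equation \eqref{eq:site} holds with $(y,f)$ in place of $(\by,f_L)$.
\item[(iii)] Uniformly in $s,t\le T$,
\[
\ip{\bx_t}{\bx_s}=\sC(\eps t,\eps s)+o(1),\qquad \tfrac1k\ip{f_L(\by_t)}{\by_t}=1+4\eps h(z_{\eps t})+o(\eps).
\]
If $\omega=1$, then also $\frac1k\|\by_t\|^2=1+o(\eps)$.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:cavity}.

\section{Proof overview}\label{sec:overview}

We now state the results formally. They apply to both models, with $\cI$ defined by the corresponding value of $\omega$. Probabilities are over the tensor and the starting point.

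\begin{thm}\label{thm:prob}
Assume \eqref{eq:regime}. Fix $\tau>0$ and $\eta\in(0,1)$, and put $T=\lfloor\tau\sqrt{k/d}\rfloor$. Let $E$ be either of the events
\[
\Big\{\max_{t\le T}\cor_t\ge\eta\Big\},\qquad \Big\{\inf_{t\ge T}\cor_t\ge\eta\Big\}.
\]
\begin{enumerate}
\item[(a)] If $\kappa\,\cI(\tau)^2<1$, then $\P(E)\to1$.
\item[(b)] If $\kappa\,\cI(\tau)^2\ge1$, then $\P(E)=k\exp\big(-(\cI(\tau)+o(1))\sqrt{k/d}\,\big)$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:const}
The function $\cI$ is finite, continuous and nonincreasing on $(0,\infty)$, and $\cI(\tau)\to\infty$ as $\tau\to0$. Let $\kappa_*=\lim_{\tau\to\infty}\cI(\tau)^{-2}$. Then $\kappa_*=18$ in the whitened model, and $27/4\le\kappa_*\le18$ in the raw model.
\end{thm}

These two theorems imply Theorem~\ref{thm:inf1}, since $\sqrt{k/d}\sim\sqrt\kappa\log d$ when $\kappa<\infty$.

\begin{rem}
Suppose that $\kappa<\kappa_*$ and that $\cI(\tau)=\kappa^{-1/2}$ has a unique solution $\tau_\kappa$. By monotonicity, uniqueness fails for at most countably many $\kappa$. Then the first time that $\cor_t\ge\eta$ is $(\tau_\kappa\sqrt\kappa+o_P(1))\log d$, for every $\eta\in(0,1)$. On this scale the correlation jumps from $0$ to $1$.
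\end{rem}

\begin{thm}\label{thm:flow}
Assume \eqref{eq:regime} and $\kappa\,\cI(\tau)^2>1$. With high probability, uniformly in $s,t\le\tau\sqrt{k/d}$,
\[
\ip{\tx_t}{\tx_s}=\sC(\eps t,\eps s)+o(1),\qquad \cS(\tx_t)=3k+12\sqrt{kd}\,\big(h(z_{\eps t})+o(1)\big).
\]
\end{thm}

\begin{rem}
In the raw model $h(z_s)=\frac53s+O(s^2)$ as $s\to0$. The limiting curve therefore starts with slope $20d$ per step. This agrees with the formula $\cS(\tx_t)=3k+20td+o_P(d)$, which is proved in \cite{WZ22} for bounded $t$ and $d^{3/2}\ll k\ll d^2$.
\end{rem}

Theorems~\ref{thm:prob} and~\ref{thm:flow} are proved in Appendix~\ref{app:prob}, and Theorem~\ref{thm:const} in Appendix~\ref{app:const}.

\subsection{Proof sketch of Theorems~\ref{thm:prob} and~\ref{thm:const}}

\noindent{\bf One component.}
After multiplication by $\eps^{1/2}$, equation \eqref{eq:site} is a discretization of \eqref{eq:volterra}. Its forcing $\eps^{1/2}\ip{a_i}{\xi_t}$ is Gaussian, and the large deviation cost of following the path $\ip{g}{z_{\eps t}}$ is $\|g\|^2/(2\eps)$. A given overlap therefore blows up by time $\tau/\eps$ with probability about $e^{-\cI(\tau)/\eps}$. The first and second moments of the number of such overlaps locate the transition.

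\medskip
\noindent{\bf Competition between components.}
Many overlaps may blow up at nearly the same time. We choose a horizon just past the first blow-up, so that the active set is still small. The solution of \eqref{eq:site} is increasing in $\ip{a_i}{x_0}$. This gives an anticoncentration bound that separates the largest overlap from the second largest. Repeated cubing then isolates the winner.

\medskip
\noindent{\bf The constant.}
If $b\in\cH$ solves
\begin{equation}\label{eq:b}
b=g+6^{-1/2}J_3b^{\otimes3},
\end{equation}
then $Y^g(s)=\ip{b}{z_s}$, and so $Y^g$ never blows up. We show that a solution exists whenever
\[
\|g\|^2<\int_0^{\sqrt2}\big(1-q/\sqrt2\big)^2dq=\frac{\sqrt2}{3}.
\]
Hence $\cI\ge\sqrt2/6=1/\sqrt{18}$. Conversely, in the whitened model take $b=2^{1/4}z_s$ for a suitable large $s$, and define $g$ by \eqref{eq:b}. Marginal stability of $z_s$ implies that $\|g\|^2$ is close to $\sqrt2/3$. It also implies that an arbitrarily small further push makes the solution blow up.

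\section{Conclusion}\label{sec:conclusion}

Logarithmic convergence of randomly initialized tensor power iteration ends at a sharp threshold of order $d\log^2d$. For whitened components the constant is $18$. Below the threshold the method succeeds because one of the $k$ overlaps has a rare fluctuation while the iterates move through a spin glass landscape.

Several questions are left open here. The lower bound on $\cI$ is uniform in time, and we expect that polynomially many steps are needed for every $\kappa>\kappa_*$. Our cavity estimates do not reach such times. Equation \eqref{eq:b} does not involve the trajectory, which suggests that $18$ is a barrier for a wider class of first order methods. We do not know whether the raw constant is strictly smaller than $18$. Finally, the heuristic of Section~\ref{sec:prelim} suggests a threshold of order $d\log^{p-2}d$ for tensors of order $p$.

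\appendix

\section{Analysis of tensor power iteration: Proof of Theorem~\ref{thm:prob}}\label{app:prob}

For $i\in\cB$ define the \emph{field} $Z^\cB_{i,t}=\eps^{1/2}\ip{a_i}{\xi^\cB_t}$. Given $(a_j)_{j\notin\cB}$, the fields of the indices in $\cB$ are independent Gaussian processes. Let
\[
\cK_\varrho=\big\{(\ip{g}{z_{\eps t}})_{t\le T}:\ \|g\|\le\varrho\big\}.
\]
Distances between sequences are measured in the supremum norm. After multiplication by $\eps^{1/2}$, the untruncated version of \eqref{eq:site} reads
\begin{equation}\label{eq:disc}
Y_t=Z_t+X_t,\qquad X_t=\frac{\eps}{3}\sum_{s<t}K_{t,s}Y_s^3,
\end{equation}
where $Z$ is the field plus an error $O(d^{-1/5})$.

We use five lemmas, which are proved at the end of this appendix. The first two are deterministic and hold in every environment when $d$ is large.

\begin{lem}\label{lem:track}
Given $\varrho$ and $M'$, there is $\beta>0$ with the following property. Let $\|g\|\le\varrho$, and suppose that $|Y^g|\le M'$ on $[0,s]$, where $s\le\tau$. If \eqref{eq:disc} holds with $|Z_t-\ip{g}{z_{\eps t}}|\le3\beta$, then $|Y_t-Y^g(\eps t)|\le1$ for $\eps t\le s$. This remains true if the cube is modified outside $[-M'-1,M'+1]$.
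\end{lem}

\begin{lem}\label{lem:noreturn}
Given $\Gamma$, there is $M_2\ge2\Gamma$ with the following property. Suppose that \eqref{eq:disc} holds with $|Z_t|\le\Gamma$, and that $|Y_{t_1}|\ge M_2$. Then for $t\ge t_1$, as long as the equation holds,
\[
\frac16\le\frac{X_{t+1}-X_t}{\eps X_t^3}\le\frac12 .
\]
The same holds for \eqref{eq:volterra} on $[0,\tau]$, with $\dot X$ in place of $(X_{t+1}-X_t)/\eps$.
\end{lem}

The next lemma gives the large deviation estimates.

\begin{lem}\label{lem:LD}
Fix $\varrho,\beta>0$.
\begin{enumerate}
\item[(a)] In every environment, a field is at distance more than $\beta$ from $\cK_\varrho$ with probability at most $\exp(-(\varrho^2/2-o(1))/\eps)$.
\item[(b)] Fix $g$ such that $\ip{g}{z_s}$ is not identically zero on $[0,\tau]$. With probability at least $(1-o(1))kp/(1+kp)$, some field $Z_i^{\{i\}}$ is within $\beta$ of $(\ip{g}{z_{\eps t}})_t$. Here $p=\exp(-(\|g\|^2/2+o(1))/\eps)$.
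\end{enumerate}
\end{lem}

The last two lemmas deal with competing components. In a given environment, say that $a,a'\in\R^d$ \emph{tie} if, for some $t\le T$, the untruncated equation \eqref{eq:site} admits solutions $y,y'$ up to time $t$, driven by $a,a'$ with errors $O(d^{-1/5})$, such that $\big||y_t|-|y'_t|\big|\le d^{-3\delta}$.

\begin{lem}\label{lem:tie}
Fix an environment and $\varrho,\beta,\Gamma>0$. Let $p$ bound the probability that a field is at distance more than $\beta$ from $\cK_\varrho$. Let $a,a'$ be independent standard Gaussian vectors. The probability that they tie, while both of their fields are bounded by $\Gamma$ and are at distance more than $2\beta$ from $\cK_\varrho$, is at most $d^{-2\delta}p^2$.
\end{lem}

\begin{lem}\label{lem:finish}
There is $C(\delta)$ such that the following holds with overwhelming probability. Let $\cA$ be a small set containing all active indices. Let $t_0\le T-C(\delta)$, and let $m=\|y_{t_0}\|_\infty$ be attained at $i_*$. Suppose that
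\begin{equation}\label{eq:handoff}
d^{10\delta}\le m\le d^{32\delta},\quad \|y_{t_0}-\by_{t_0}\|\le d^{2\delta}m,\quad \max_{j\notin\cA}|y_{j,t_0}|\le L,\quad \max_{j\ne i_*}|y_{j,t_0}|\le m-d^{-3\delta}.
\end{equation}
Then $\tx_t$ is within $d^{-\delta}$ of $\pm\ta_{i_*}/\|\ta_{i_*}\|$ for all $t\ge t_0+61\delta\log d$.
\end{lem}

We now prove the theorem, working on the event of Lemma~\ref{lem:cavity}. The second event in the theorem is contained in the first. It is therefore enough to bound the first from above and the second from below.

\medskip
\noindent{\bf Step 1. The upper bound.}
Choose $\varrho$ with $\varrho^2/2<\cI(\tau)$. By Lemma~\ref{lem:reg} there is $M'$ such that $|Y^g|\le M'$ on $[0,\tau]$ whenever $\|g\|\le\varrho$. Take $M=M'+2$, and take $\beta$ from Lemma~\ref{lem:track}. That lemma and \eqref{eq:site} give
\begin{equation}\label{eq:active}
i\text{ is active}\ \Longrightarrow\ \mathrm{dist}(Z_i^\cB,\cK_\varrho)>2\beta\ \text{ for every small }\cB\ni i .
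\end{equation}
By Lemma~\ref{lem:LD}(a), an active index exists with probability at most $k\exp(-(\varrho^2/2-o(1))/\eps)$. If none exists, the two iterations agree up to time $T$, and $\cor_t\le CL/\sqrt d$ by Lemma~\ref{lem:unif}. Letting $\varrho^2/2\uparrow\cI(\tau)$ proves the upper bound in (b).

When $\kappa\,\cI(\tau)^2>1$, we can choose $\varrho$ so that with high probability no index is active. Lemma~\ref{lem:cavity}(iii) and $\|\Sigma-I\|=O(\eps)$ then give Theorem~\ref{thm:flow}.

\medskip
\noindent{\bf Step 2. A horizon with few active indices.}
Let $\ell=\lim\eps\log k=\kappa^{-1/2}$. Fix $\tau_1<\tau$. In case (a) choose it so that $\cI(\tau_1)<\ell$. Fix $\delta$ with $62\delta\ell<\tau-\tau_1$, and let $\theta>0$ be small. By Theorem~\ref{thm:const} there is $\tau_2\in(0,\tau_1]$ with
\[
\cI(\tau_2)=\max\{\cI(\tau_1),\ \ell-2\theta\}.
\]
Put $p_\pm=\exp(-(\cI(\tau_2)\mp\theta)/\eps)$. For sufficiently small $\theta$,
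\begin{equation}\label{eq:few}
kp_+\le kp_+^2/p_-\le d^{\delta/2}.
\end{equation}
Indeed, $\eps\log(kp_+^2/p_-)$ tends to $\ell-\cI(\tau_2)+3\theta$. If $\ell>0$, this is at most $5\theta<\delta\ell/2$. If $\ell=0$, it is negative.

In the remaining steps, apply Lemma~\ref{lem:cavity} and the construction of Step~1 with horizon $\tau_2$ and with $\varrho^2/2>\cI(\tau_2)-\theta$. A field is then at distance more than $\beta$ from $\cK_\varrho$ with conditional probability at most $p_+$. Let $n=\lfloor d^\delta\rfloor$ and use \eqref{eq:active} for all sets $\cB$ of size $n$. By conditional independence, the probability of having $n$ or more active indices is at most
\[
\binom kn p_+^n\le(ekp_+/n)^n\le e^{-n}.
\]
Finally, choose $\Gamma$ large. By the Gaussian tail bound and Lemma~\ref{lem:cavity}(i), all fields are bounded by $\Gamma-1$ outside an event of probability $o(p_-)$. Take $M_2>M$ from Lemma~\ref{lem:noreturn}.

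\medskip
\noindent{\bf Step 3. Some overlap explodes.}
By continuity of $\cI$ there is $g$ with $\tau_*(g)<\tau_2$ and $\|g\|^2/2<\cI(\tau_2)+\theta$. Let $M_3\ge M_2$ be a large constant, and choose $s_1<\tau_*(g)$ with $|Y^g(s_1)|\ge M_3+2$. By Lemma~\ref{lem:LD}(b), with probability at least $(1-o(1))kp_-/(1+kp_-)$, the field of some index $i$ is close enough to $\ip{g}{z_{\eps t}}$ for Lemma~\ref{lem:track} to apply on $[0,s_1]$. Let $\cA$ consist of $i$ and the active indices, and use Lemma~\ref{lem:cavity}(ii).

Unless $t_0$ occurs earlier, $\eps^{1/2}|y_{i,t}|\ge M_3$ at $t=\lfloor s_1/\eps\rfloor$. From then on, Lemma~\ref{lem:noreturn} shows that $|X|$ doubles in at most $1+6/(\eps X^2)$ steps. Once $|X|$ exceeds $6/\eps$, it is at least squared in every step. Hence
\[
t_0\le\frac{s_1+CM_3^{-2}}{\eps}+O(\log\alpha+\log\log d),
\]
with an absolute constant $C$. For large $M_3$ this is at most $(\tau_2-c)/\eps$, with $c>0$.

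\medskip
\noindent{\bf Step 4. A single component wins.}
We check \eqref{eq:handoff}. Let $m_-=\max_{s<t_0}\|y_s\|_\infty\le d^{10\delta}$. Lemma~\ref{lem:cavity} gives the first and third conditions, and $\|y_{t_0}-\by_{t_0}\|\le d^\delta m_-^3$. If $\eps^{1/2}m_-<M_2$, then $m_-\prec1$. Otherwise, Lemma~\ref{lem:noreturn} applied to the coordinate that attains $m_-$ gives $m_-^3\prec m$. The second condition follows in both cases.

Suppose that the fourth condition fails at $j$. Then $i_*,j\in\cA$, and $a_{i_*},a_j$ tie in the environment of $\cB=\{i_*,j\}$. Both overlaps exceed $L$, so by Lemma~\ref{lem:track} both fields are at distance more than $2\beta$ from $\cK_\varrho$. By Lemma~\ref{lem:tie}, this happens for some pair with probability at most $d^{-2\delta}(kp_+)^2$. By \eqref{eq:few}, that probability is $o(\min\{1,kp_-\})$.

Lemma~\ref{lem:finish} now applies, and $t_0+61\delta\log d\le\lfloor\tau/\eps\rfloor$ by the choice of $\delta$. We conclude that
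\[
\P(E)\ge(1-o(1))\frac{kp_-}{1+kp_-}.
\]
In case (a), $\cI(\tau_2)=\ell-2\theta$ for small $\theta$, so $kp_-\to\infty$. In case (b), $\cI(\tau_2)=\cI(\tau_1)$ and $kp_-\to0$. Letting $\theta\to0$ and then $\tau_1\uparrow\tau$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:track}}

The functions $Y^g$ in the statement are uniformly Lipschitz on $[0,s]$. By \eqref{eq:env}, the sequence $Y^g(\eps t)$ satisfies \eqref{eq:disc} with error at most $3\beta+o(1)$. Let $e_t=|Y_t-Y^g(\eps t)|$. Up to the first time that $e_t>1$,
\[
e_t\le4\beta+C(M'+1)^2\eps\sum_{r<t}e_r .
\]
Gronwall's inequality gives $e_t\le4\beta\exp(C(M'+1)^2\tau)$, which is at most $1$ for small $\beta$. \qed

\subsection{Proof of Lemma~\ref{lem:noreturn}}

Let $\lambda=12C_0$, let $M_1\ge\Gamma$ be large, and put $M_2=M_1e^{\lambda\tau}+\Gamma$. Let $t\le t_1$ be the first time that $|X_t|\ge M_1e^{\lambda\eps t}$. By symmetry assume $X_t>0$. Then
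\begin{equation}\label{eq:record}
X_t\ge M_1,\qquad |X_s|\le X_te^{-\lambda\eps(t-s)}\quad\text{for all } s\le t .
\end{equation}
We have
\[
\frac{X_{t+1}-X_t}{\eps}=\frac13K_{t+1,t}(X_t+Z_t)^3+\frac13\sum_{s<t}(K_{t+1,s}-K_{t,s})Y_s^3 .
\]
Since $K_{t+1,t}=1+o(1)$, the first term lies between $X_t^3/4$ and $5X_t^3/12$ when $M_1$ is large. By \eqref{eq:record}, the second has absolute value at most
\[
\frac{4C_0}{3}\Big(\tau\Gamma^3+\frac{X_t^3}{3\lambda}\Big)\le\frac{X_t^3}{12}.
\]
This proves the claim at time $t$. If $M_1^2\ge12\lambda$, it also gives $X_{t+1}\ge e^{\lambda\eps}X_t$, so \eqref{eq:record} persists.

In continuous time the same calculation applies, with $C_0$ a bound on $|\partial_s\sR|$. It shows that $e^{-\lambda s}|X(s)|$ is strictly increasing whenever it is at least $M_1$ and equals its running maximum. \qed

\subsection{Proof of Lemma~\ref{lem:LD}}

Let $\vartheta>0$. By compactness, there are linearly independent vectors $z_{s_1},\dots,z_{s_n}$, with $s_l\le\tau$, whose span $U$ is within $\vartheta$ of every $z_s$ with $s\le\tau$. Let $P$ be the projection onto $U$. Apply the Gram--Schmidt procedure to these vectors and to the vectors $\xi_{\lfloor s_l/\eps\rfloor}$. Matching the two bases gives an isometry $\iota:U\to\R^d$. By \eqref{eq:env},
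\[
\xi_t=\iota Pz_{\eps t}+r_t,\qquad \|r_t\|\le2\vartheta .
\]

(a) The field of $a$ equals $\ip{\eps^{1/2}\iota^*a}{z_{\eps t}}+\eps^{1/2}\ip{a}{r_t}$. The probability in question is therefore at most
\[
\P(\chi^2_n>\varrho^2/\eps)+2(T+1)\exp\Big(-\frac{\beta^2}{8\vartheta^2\eps}\Big).
\]
Take $\vartheta<\beta/(2\varrho)$. Since $n$ is fixed, the claim follows.

(b) Choose $\vartheta$ so small that $\vartheta\|g\|\le\beta/2$ and $g'=Pg\ne0$. Write $g'=\sum_lc_lz_{s_l}$, and let $v^\cB$ be the unit vector along $\sum_lc_l\xi^\cB_{\lfloor s_l/\eps\rfloor}$. Consider the event
\[
E_i=\big\{0\le\ip{a_i}{v^{\{i\}}}-\|g'\|\eps^{-1/2}\le1\big\}.
\]
Its probability is $p'=\exp(-(\|g'\|^2/2+o(1))/\eps)$, whatever the environment. Let $E_i'\subset E_i$ require in addition that the part of $a_i$ orthogonal to $v^{\{i\}}$ has inner product at most $\log\alpha$ in absolute value with every $\xi_t^{\{i\}}$. Then $\P(E_i')=(1-o(1))p'$. On $E_i'$ the field is $\ip{g'}{z_{\eps t}}+o(1)$, which is within $\beta$ of $\ip{g}{z_{\eps t}}$.

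Let $i\ne j$ and $\cB=\{i,j\}$. On $E_i\cap E_j$, Lemma~\ref{lem:cavity}(i) shows that $\ip{a_i}{v^\cB}$ and $\ip{a_j}{v^\cB}$ lie in the interval defining $E_i$, enlarged by $d^{-1/6}$. These are independent standard Gaussians. The enlargement changes $p'$ by a factor $1+o(1)$, because $\eps^{-1/2}d^{-1/6}\to0$. Thus $\P(E_i\cap E_j)\le(1+o(1))p'^2$. The second moment inequality gives
\[
\P\Big(\bigcup_iE_i'\Big)\ge(1-o(1))\frac{kp'}{1+kp'}.
\]
This proves (b), since $\|g'\|\le\|g\|$. \qed

\subsection{Proof of Lemma~\ref{lem:tie}}

Let $\Phi_t(a)$ solve $\Phi_t=\ip{a}{\xi_t}+\eps^2\sum_{s<t}K_{t,s}f(\Phi_s)$. It is odd in $a$. By \eqref{eq:env} and Lemma~\ref{lem:CK}, we have $K_{t,s}>0$ and $\ip{x_0}{\xi_t}\ge c>0$. Since $f$ is increasing, induction on $t$ gives
\[
\Phi_t(a+vx_0)\ge\Phi_t(a)+cv\qquad\text{for }v\ge0 .
\]
For the same reason, every solution with errors $O(d^{-1/5})$ lies between $\Phi_t(a-d^{-1/6}x_0)$ and $\Phi_t(a+d^{-1/6}x_0)$.

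Fix the time $t$ of the tie. Replacing $a'$ by $-a'$ if necessary, assume that $|y_t-y_t'|\le d^{-3\delta}$. Then the strictly increasing function
\[
v\mapsto\Phi_t(a+vx_0)-\Phi_t(a'-vx_0)
\]
has its zero in $[-\Delta,\Delta]$, where $\Delta=Cd^{-3\delta}$. Let $\mathcal E\subset\R^{2d}$ be the set of pairs with this property whose fields satisfy the conditions of the lemma.

Translate $\mathcal E$ by $3n\Delta(x_0,-x_0)$, for each integer $0\le n\le\eps/(3\Delta)$. The translates are disjoint, because translation moves the zero by $3n\Delta$. On $\mathcal E$ both $|\ip{a}{x_0}|$ and $|\ip{a'}{x_0}|$ are at most $\Gamma\eps^{-1/2}$, so each translate has Gaussian measure at least $\P(\mathcal E)/2$. On each translate, both fields are at distance more than $\beta$ from $\cK_\varrho$. Hence $\P(\mathcal E)\le6\Delta p^2/\eps$. Summing over $t$ and the two signs costs a factor $d^{o(1)}$. \qed

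\subsection{Proof of Lemma~\ref{lem:finish}}

Let $G=\frac1dABA^\sT$. Then $y_{t+1}\propto Gy_t^3$ and $Gf_L(\by_t)=\alpha\bN_t\by_{t+1}$. By Lemma~\ref{lem:unif}, $\|G\|\le2\alpha$, $\bN_t=1+o(1)$, and the entries of $G-I$ are at most $d^{\delta-1/2}$ in absolute value. Put
\[
\hat y_t=\frac{y_t}{|y_{i_*,t}|},\qquad \lambda_t=\max_{j\ne i_*}|\hat y_{j,t}|,\qquad \vartheta=\frac{d^{4\delta}}{m^2}\le d^{-16\delta}.
\]
We show by induction on $t\ge t_0$ that $\hat y_t=c_t\by_t+w_t$, where
\begin{equation}\label{eq:inv}
0\le c_t\le1/m,\qquad \|w_t\|\le d^{2\delta},\qquad \max_{j\notin\cA}|\hat y_{j,t}|\le d^{-5\delta},\qquad \lambda_t\le1-12\vartheta .
\end{equation}
At $t_0$ this holds with $c_t=1/m$, since $d^{-3\delta}/m\ge d^{3\delta}\vartheta$.

Write $\hat y_t^3=3c_t^3f_L(\by_t)+e$. For $j\in\cA$ we have $|e_j|\le2$. An index $j\notin\cA$ is not active, so
\[
|e_j|\le3|w_{j,t}|(|w_{j,t}|+c_tL)^2,\qquad |w_{j,t}|+c_tL\le2d^{-5\delta}.
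\]
It follows that $\|e\|\le3d^{\delta/2}$ and $\|e\|_1\prec d^{4\delta}+c_t^2d^{1/2+2\delta}$. Using also $\|\by_t\|_\infty,\|\by_{t+1}\|_\infty\le d^\delta$, we obtain
\[
\|G\hat y_t^3-\hat y_t^3\|_\infty\prec d^{5\delta-1/2}+d^{3\delta}c_t^2+d^\delta c_t^3 .
\]
The left side is therefore at most $\vartheta$, and so $|\hat y_{j,t+1}|\le|\hat y_{j,t}|^3+3\vartheta$ for all $j$. This preserves the third condition in \eqref{eq:inv}. Treating $\lambda_t\le1/2$ and $\lambda_t>1/2$ separately, it also gives
\begin{equation}\label{eq:square}
\lambda_{t+1}\le\max\{\lambda_t^2,6\vartheta\},
\end{equation}
which preserves the fourth.

The identity $G\hat y_t^3=3\alpha\bN_tc_t^3\by_{t+1}+Ge$ gives a decomposition at time $t+1$ with $c_{t+1}\le c_t^2$ and $\|w_{t+1}\|\le d^\delta$. Once $c_{t+1}\le1/k$, absorb $c_{t+1}\by_{t+1}$ into $w_{t+1}$ and set $c_{t+1}=0$. This happens within $C(\delta)$ steps. After that the argument no longer involves the truncated iteration, so the induction continues for all time.

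Since $\lambda_{t_0}\le1-d^{-35\delta}$, inequality \eqref{eq:square} gives $\lambda_t\le6\vartheta\le d^{-15\delta}$ for $t\ge t_0+60\delta\log d$. The coordinates of $\hat y_t^3$ other than $i_*$ then have total norm at most $\lambda_t^2d^{2\delta}\le d^{-28\delta}$. Hence
\[
\tx_{t+1}\propto\Sigma^{-\omega/2}A^\sT\hat y_t^3=\pm\ta_{i_*}+O(\sqrt k\,d^{-28\delta}).
\]
The claim follows because $\|\ta_{i_*}\|=(1+o(1))\sqrt d$. \qed

\section{The cost of blow-up: Proof of Theorem~\ref{thm:const}}\label{app:const}

Let $\sigma=\sqrt{\nu'(1)}=\sqrt{3-\omega}$. Let $\mathrm{Cat}_m$ denote the Catalan numbers, and put
\[
\mathsf G(v)=\sum_{m\ge0}\mathrm{Cat}_m\frac{(\sigma v)^{2m}}{(2m)!}\le e^{2\sigma v},\qquad \mathsf r(v)=e^{-2\sigma v}\mathsf G(v).
\]
The double sum in \eqref{eq:Rdef} is at most $\mathsf G(s-r)$, with equality when $\sC\equiv1$. Termwise integration gives
\begin{equation}\label{eq:laplace}
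\int_0^\infty\mathsf r(v)\,dv=\frac1\sigma,\qquad \int_0^\infty e^{-\lambda v}\mathsf G(v)\,dv=\infty\quad\text{for }\lambda<2\sigma .
\end{equation}
The theorem follows from four lemmas.

\begin{lem}\label{lem:CK}
We have
\begin{equation}\label{eq:rep}
z_s=\sR(s,0)e_\circ+\int_0^s\sR(s,r)W(z_r)\,dr .
\end{equation}
Equations \eqref{eq:CK} hold. Moreover $\sC\ge0$, $\sC(s,0)=\sR(s,0)>0$, and $h(z_s)=\int_0^s\sR(s,r)\nu(\sC(s,r))\,dr$.
\end{lem}

\begin{lem}\label{lem:reg}
The function $\cI$ is finite, continuous and nonincreasing, and it tends to infinity at $0$. If $\varrho^2/2<\cI(\tau)$, the functions $Y^g$ with $\|g\|\le\varrho$ are uniformly bounded on $[0,\tau]$.
\end{lem}

\begin{lem}\label{lem:barrier}
If $b\in\cH$ solves \eqref{eq:b}, then $Y^g(s)=\ip{b}{z_s}$ for all $s\ge0$. Such a $b$ exists whenever $\|g\|^2<\sqrt2/3$.
\end{lem}

\begin{lem}\label{lem:marginal}
There are times $s_n\to\infty$ such that $\rho(s_n)\to2\sigma$ and, locally uniformly in $v\ge v'\ge0$,
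\[
\sC(s_n+v,s_n)\to1,\qquad \sR(s_n+v,s_n+v')\to\mathsf r(v-v').
\]
\end{lem}

Lemma~\ref{lem:reg} gives the first assertion of the theorem. Lemma~\ref{lem:barrier} gives $\cI\ge\sqrt2/6$, and hence $\kappa_*\le18$ in both models. It remains to construct cheap blow-ups.

\medskip
\noindent{\bf Step 1. A criterion for blow-up.}
Let $\beta\ge0$ and $\gamma>0$. Put $P(D)=\beta^2D+D^3/3$, and suppose that
\begin{equation}\label{eq:nofix}
\gamma+P(D)/\sigma>D\qquad\text{for all }D\ge0 .
\end{equation}
Define
\[
b_n=\beta z_{s_n},\qquad g_n=b_n-6^{-1/2}J_3b_n^{\otimes3}+\gamma z_{s_n}.
\]
We claim that $\tau_*(g_n)<\infty$ for all large $n$.

Suppose that $Y^{g_n}$ exists for all time. Put $Y_0(s)=\beta\sC(s,s_n)\ge0$ and $D=Y^{g_n}-Y_0$. By Lemma~\ref{lem:barrier},
\[
D(s)=\gamma\sC(s,s_n)+\frac13\int_0^s\sR(s,r)\big[(Y_0+D)^3-Y_0^3\big](r)\,dr .
\]
We have $D(0)>0$, and $D$ cannot have a first zero. Thus $D>0$, and the bracket is at least $3Y_0^2D+D^3$.

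By \eqref{eq:laplace}, \eqref{eq:nofix} and the superlinear growth of $P$, there are $\vartheta\in(0,1/2)$ and $V_0<\infty$ such that
\[
(1-\vartheta)\Big(\gamma+P(x)\int_0^{V_0}\mathsf r\Big)\ge x+\vartheta\qquad\text{for all }x\ge0 .
\]
Fix a large $V$. For large $n$, Lemma~\ref{lem:marginal} gives
\[
D(s_n+v)\ge(1-\vartheta)\Big(\gamma+\int_0^v\mathsf r(v-v')P(D(s_n+v'))\,dv'\Big),\qquad 0\le v\le V .
\]
By induction on $j$, we get $D\ge j\vartheta$ on $[s_n+jV_0,s_n+V]$. Also $\mathsf r$ is bounded below on $[0,1]$. So for large $x$, a lower bound $D\ge x$ improves to $D\ge2x$ after a further time $C/x^2$. These times are summable. For $V$ large enough, $D$ is therefore unbounded on $[s_n,s_n+V]$. This contradiction proves the claim.

\medskip
\noindent{\bf Step 2. The whitened model.}
Here $\sigma=\sqrt2$. Take $\beta^2=\sigma$, so that \eqref{eq:nofix} holds for every $\gamma>0$. The function $h$ is homogeneous of degree four, so $h(z_{s_n})=\rho(s_n)/4\to\sqrt2/2$. Since $6^{-1/2}J_3z^{\otimes3}=W(z)/2$,
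\[
\big\|b_n-6^{-1/2}J_3b_n^{\otimes3}\big\|^2=\beta^2-\beta^4h(z_{s_n})+\frac{\beta^6}{6}\ \longrightarrow\ \frac{\sqrt2}{3}.
\]
Letting $\gamma\to0$ gives $\inf_\tau\cI(\tau)\le\sqrt2/6$. Hence $\kappa_*=18$.

\medskip
\noindent{\bf Step 3. The raw model.}
Here $\sigma=\sqrt3$. Take $\beta=0$. Then \eqref{eq:nofix} holds for every $\gamma>\frac23\sqrt\sigma$, and $\|g_n\|=\gamma$. Hence $\inf_\tau\cI(\tau)\le2\sqrt3/9$, which gives $\kappa_*\ge27/4$. \qed

\subsection{Proof of Lemma~\ref{lem:CK}}

Differentiate \eqref{eq:Rdef} in $s$, and split each pairing at the partner of its last point. This gives the second equation in \eqref{eq:CK}.

Let $\hat z_s$ be the right side of \eqref{eq:rep}, and put $\mathsf M(s,v)=\sR(s,v)\nu'(\sC(s,v))$. The equation for $\sR$ gives
\[
\partial_s\hat z_s=W(z_s)-\rho(s)\hat z_s+\int_0^s\mathsf M(s,v)\hat z_v\,dv .
\]
Let $DW$ denote the derivative of $W$. Then
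\[
\nabla h(z)=W(z)+DW(z)^*z,\qquad DW(z)^*W(z')=\nu'(\ip{z}{z'})z',\qquad DW(z)^*e_\circ=0 .
\]
Consequently
\[
\dot z_s=W(z_s)-\rho(s)z_s+\int_0^s\mathsf M(s,v)z_v\,dv+DW(z_s)^*(z_s-\hat z_s).
\]
The difference $z-\hat z$ solves a homogeneous linear equation with zero initial value, so it vanishes. Taking the inner product of the last display with $z_r$ and using \eqref{eq:rep} gives the first equation in \eqref{eq:CK}. The case $r=s$ gives the third. The formulas for $\sC(s,0)$ and $h(z_s)$ also follow from \eqref{eq:rep}.

Finally, $z_s=e^{-\int_0^s\rho}e_\circ+\int_0^se^{-\int_r^s\rho}\,\nabla h(z_r)\,dr$. The map $\nabla h$ preserves the cone of vectors with nonnegative coordinates. Picard iteration, with $\rho$ regarded as given, shows that $z_s$ stays in this cone. Hence $\sC\ge0$. \qed

\subsection{Proof of Lemma~\ref{lem:reg}}

Monotonicity is clear, and local existence for \eqref{eq:volterra} shows that $\cI(0+)=\infty$. For $g=\gamma e_\circ$ with $\gamma>0$, we have $Y^g\ge c\gamma+c\int_0^s(Y^g)^3$ on $[0,\tau]$. This blows up before $\tau$ if $\gamma$ is large, so $\cI(\tau)<\infty$.

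The functions $s\mapsto\ip{g}{z_s}$ with $\|g\|\le\varrho$ form a compact subset of $C[0,\tau+1]$, by weak compactness and equicontinuity. If $\varrho^2/2<\cI(\tau)$, all the corresponding solutions exist beyond time $\tau$. Solutions depend continuously on the forcing, so they are uniformly bounded on a common interval $[0,\tau']$ with $\tau'>\tau$. This proves the last assertion of the lemma. It also gives $\cI(\tau')\ge\varrho^2/2$, so $\cI$ is right continuous.

For left continuity, it suffices to show that every finite blow-up time $s_*=\tau_*(g)$ can be strictly decreased by an arbitrarily small change of $g$. By Lemma~\ref{lem:noreturn} and symmetry, assume that $Y=Y^g\to+\infty$. Let $g'=g+\gamma e_\circ$ with $\gamma>0$, and suppose that $\tau_*(g')\ge s_*$. The difference $D=Y^{g'}-Y$ satisfies
\[
D(s)=\gamma\sR(s,0)+\frac13\int_0^s\sR(s,r)\big[(Y+D)^3-Y^3\big](r)\,dr .
\]
Thus $D>0$, and $Y^{g'}$ also blows up at $s_*$. By Lemma~\ref{lem:noreturn}, both solutions are of order $(s_*-s)^{-1/2}$ near $s_*$.

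On the other hand, $\partial_s\sR\ge-\rho\sR$ implies $\dot D\ge(Y^2-\rho)D$ near $s_*$. With $X=Y-\ip{g}{z_s}$, Lemma~\ref{lem:noreturn} then gives
\[
\frac{\dot D}{D}\ge\frac34X^2\ge\frac32\,\frac{\dot X}{X}.
\]
Hence $D\ge cX^{3/2}\ge c(s_*-s)^{-3/4}$ near $s_*$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:barrier}}

By \eqref{eq:rep},
\[
\ip{6^{-1/2}J_3b^{\otimes3}}{z_s}=\frac13\int_0^s\sR(s,r)\ip{b}{z_r}^3\,dr .
\]
This proves the first assertion.

For the second, \eqref{eq:b} defines the coordinates of $b$ recursively in the height of the tree. We must show that they are square summable. Let $q_j$ be the sum of their squares over trees of height at most $j$, with $q_{-1}=q_{-2}=0$. Let $g_j$ be the part of $g$ at height $j$. Put $\chi(q)=q/\sqrt2$. The parts of $b$ and of $6^{-1/2}J_3b^{\otimes3}$ at height $j$ have squared norms
\[
\beta_j^2=q_j-q_{j-1},\qquad w_j^2=\frac{q_{j-1}^3-q_{j-2}^3}{6}=\int_{q_{j-2}}^{q_{j-1}}\chi^2 .
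\]
For every $\vartheta\in(0,1]$,
\[
\|g_j\|^2\ge(\beta_j-w_j)^2\ge(1-\vartheta)\beta_j^2-(\vartheta^{-1}-1)w_j^2 .
\]
Take $\vartheta=\min\{1,\chi(q_{j-1})\}$. Since $\chi$ is increasing,
\[
\|g_j\|^2\ge\int_{q_{j-1}}^{q_j}(1-\chi)_+-\int_{q_{j-2}}^{q_{j-1}}\chi(1-\chi)_+ .
\]
This also holds when $q_{j-1}=0$, because then $w_j=0$. Summing over $j\le n$ gives
\[
\|g\|^2\ge\int_0^{q_n}(1-\chi)_+^2 .
\]
The right side equals $\sqrt2/3$ if $q_n\ge\sqrt2$. Hence $\|g\|^2<\sqrt2/3$ forces $q_n<\sqrt2$ for every $n$. \qed

\subsection{Proof of Lemma~\ref{lem:marginal}}

We have $\int_0^\infty\|\dot z_s\|^2ds=\sup_sh(z_s)\le\sqrt{\nu(1)}$. Hence the oscillation of $z$ on a window of fixed length tends to zero as the window moves to infinity. The same is true of $\rho$, which is bounded. If $\rho(s_n)\to\lambda$, then \eqref{eq:Rdef} gives
\[
\sR(s_n+v,s_n+v')\to e^{-\lambda(v-v')}\mathsf G(v-v'),
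\]
locally uniformly over real $v\ge v'$. It therefore suffices to show that $\liminf_{s\to\infty}\rho(s)=2\sigma$.

The quantity $h(z_{s_n})=\int_0^{s_n}\sR\,\nu(\sC)$ is bounded, and its integrand is nonnegative. By Fatou's lemma, $\int_0^\infty e^{-\lambda v}\mathsf G(v)\,dv<\infty$. Then \eqref{eq:laplace} gives $\lambda\ge2\sigma$.

Suppose that $\liminf\rho>2\sigma$. Then $\sR(s,r)\le Ce^{-c(s-r)}$ for all $r\le s$, and $\sR(s,r)\le\mathsf r(s-r)$ when $r$ is large. By \eqref{eq:rep},
\[
1=\|z_s\|\le\sR(s,0)+\sqrt{\nu(1)}\int_0^s\sR(s,r)\,dr\le\sqrt{\nu(1)/\nu'(1)}+o(1).
\]
This is impossible, because $\nu(1)<\nu'(1)$. \qed

\section{The cavity method: Proof of Lemma~\ref{lem:cavity}}\label{app:cavity}

We work on the event of Lemma~\ref{lem:unif}. For a small set $\cA$, possibly empty, put
\[
B_\cA=\Big(\frac1k\sum_{j\notin\cA}a_ja_j^\sT\Big)^{-\omega},\qquad F_\cA(x)=\frac1kB_\cA\sum_{j\notin\cA}f_L(\ip{a_j}{x})a_j .
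\]
Given real \emph{forces} $(u_{i,t})_{i\in\cA}$, the \emph{forced orbit} is the sequence of unit vectors defined by $x_0'=x_0$ and
\[
N_t'x_{t+1}'=F_\cA(x_t')+\frac1kB_\cA\sum_{i\in\cA}u_{i,t}a_i,\qquad N_t'>0,\qquad y_t'=Ax_t' .
\]
When all forces vanish we write $x_t^\cA,N_t^\cA,y_t^\cA$. Define
\[
H_t^\cA=\frac1k\sum_{j\notin\cA}f_L'(y_{j,t}^\cA)a_ja_j^\sT,\qquad Q_t^\cA=\frac{1}{N_t^\cA}\big(I-x_{t+1}^\cA(x_{t+1}^\cA)^\sT\big)B_\cA,\qquad D_t^\cA=Q_t^\cA H_t^\cA,
\]
and, for $s<t$,
\[
\cJ_{t,s}^\cA=D^\cA_{t-1}\cdots D^\cA_{s+1}Q^\cA_s,\qquad R_{t,s}^\cA=\frac1d\operatorname{Tr}\cJ_{t,s}^\cA .
\]
The unforced orbit and these matrices do not depend on $(a_i)_{i\in\cA}$. For $\cA=\emptyset$ we use a bar instead of the superscript.

Multiplying its defining equation by $B^{-1}$ shows that, for every $\cA$, the truncated iteration is the forced orbit with
\begin{equation}\label{eq:force}
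\bu_{i,t}=f_L(\by_{i,t})-\omega\bN_t\by_{i,t+1}.
\end{equation}

By Lemma~\ref{lem:unif}, uniformly over unit vectors $x$ and small sets $\cA$,
\begin{equation}\label{eq:lazy}
F_\cA(x)=x+O(\eps\log\alpha),\qquad DF_\cA(x)=I+2xx^\sT+O(\eps\log\alpha).
\end{equation}
Normalization removes the radial direction, so the derivative of $F_\cA/\|F_\cA\|$ has norm at most $1+C\eps\log\alpha$ on the sphere. Thus every product of at most $T$ matrices $D_t^\cA$ has norm at most $\alpha^C\prec1$. Working with geodesic distance, we also obtain the following stability property.
\begin{enumerate}
\item[(S)] A sequence of unit vectors that starts at $x_0$, and follows the truncated iteration up to an error $\beta$ in each step, stays within $d^{o(1)}\beta$ of $\bx_t$ for $t\le T$.
\end{enumerate}

\subsection{Linear response}

With overwhelming probability, for all small $\cA$, all $i\in\cA$, all $j\in[k]$ and all $s<t\le T$,
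\begin{equation}\label{eq:HW}
\big|\ip{a_j}{\cJ_{t,s}^\cA a_i}-dR_{t,s}^\cA\mathbf 1_{i=j}\big|\le d^{1/2+\delta}.
\end{equation}
To see this, condition on $(a_j)_{j\notin\cA}$, on the event that $\|\cJ_{t,s}^\cA\|\le\alpha^C$ and these vectors have norm at most $2\sqrt d$. The Gaussian tail bound and the Hanson--Wright inequality bound each failure probability by $\exp(-d^{2\delta-o(1)})$. There are at most $\exp(d^{\delta+o(1)})$ choices of $(\cA,i,j,s,t)$.

\begin{lem}\label{lem:response}
On this event, suppose that $\cA$ is small and $\sum_{i\in\cA}|u_{i,t}|\le d^{1/20}$ for all $t<T$. Then the following quantities are at most $d^{-1/4}$, up to time $T$:
\[
\|x_t'-x_t^\cA\|,\qquad |N_{t-1}'-N_{t-1}^\cA|,\qquad \max_{j\notin\cA}|y_{j,t}'-y_{j,t}^\cA|,\qquad \max_{i\in\cA}\Big|y_{i,t}'-y_{i,t}^\cA-\eps^2\sum_{s<t}R_{t,s}^\cA u_{i,s}\Big| .
\]
\end{lem}

\begin{proof}
Write $x_t'-x_t^\cA=l_t+r_t$, where $l_t=\frac1k\sum_{s<t}\sum_{i\in\cA}u_{i,s}\cJ_{t,s}^\cA a_i$. Then $\|l_t\|\prec d^{-9/20}$. By \eqref{eq:HW}, for every $j$,
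\begin{equation}\label{eq:lin}
\ip{a_j}{l_t}-\mathbf 1_{j\in\cA}\,\eps^2\sum_{s<t}R_{t,s}^\cA u_{j,s}\prec d^{-9/20+\delta}.
\end{equation}
We show by induction that $\|r_t\|\le d^{-4/5}$. Since $f_L'$ is $2L$-Lipschitz and $\|A\|\le2\sqrt k$, the first order Taylor remainder of $F_\cA$ at $x_t^\cA$ has norm at most
\[
\frac{CL}{\sqrt k}\Big(\sum_{j\notin\cA}\ip{a_j}{l_t+r_t}^4\Big)^{1/2}\prec\max_{j\notin\cA}\ip{a_j}{l_t}^2+\sqrt k\,\|r_t\|^2\prec d^{-9/10+2\delta}.
\]
Before normalization the two new iterates differ by at most $d^{-9/20+o(1)}$. Linearizing the normalization therefore adds an error of at most $d^{-9/10+o(1)}$. Hence $r_{t+1}=D_t^\cA r_t+O(d^{-0.89})$. The bound on products of the $D_t^\cA$ gives $\|r_{t+1}\|\prec d^{-0.89}$, which closes the induction. Finally $|\ip{a_j}{r_t}|\le2d^{-3/10}$, and \eqref{eq:lin} gives the lemma.
\end{proof}

\subsection{Equations for one component}

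With overwhelming probability, the Gaussian variables $y_{i,t}^{\{i\}}$ are all at most $d^{\delta/2}$ in absolute value. Also
\[
F_\emptyset(x)-F_{\{i\}}(x)=\tfrac1k\big(f_L(\ip{a_i}{x})-\omega\ip{a_i}{F_{\{i\}}(x)}\big)Ba_i .
\]
Apply (S) to the sequence $x_t^{\{i\}}$. This gives $\|\bx_t-x_t^{\{i\}}\|\prec d^{(\delta-1)/2}$, and hence
\[
|\by_{i,t}|\le d^\delta,\qquad|\bu_{i,t}|\le d^\delta .
\]
So Lemma~\ref{lem:response} applies to the truncated iteration for every small $\cA$. It shows that each of $\bar Q_t-Q_t^\cA$ and $\bar H_t-H_t^\cA$ is the sum of a matrix of norm at most $d^{-1/4+o(1)}$ and a bounded matrix of rank at most $|\cA|$. Telescoping the products and taking traces, we get
\begin{equation}\label{eq:Rclose}
R_{t,s}^\cA-\bR_{t,s}\prec d^{-1/4}.
\end{equation}
Define $\zeta_{i,t}$ by
\begin{equation}\label{eq:yeq}
\by_{i,t}=\zeta_{i,t}+\eps^2\sum_{s<t}\bR_{t,s}\bu_{i,s}.
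\end{equation}
Lemma~\ref{lem:response} and \eqref{eq:Rclose} give
\begin{equation}\label{eq:zeta}
\zeta_{i,t}-y_{i,t}^\cA\prec d^{-1/4+\delta}\qquad\text{for every small }\cA\ni i .
\end{equation}

Let $\Av$ denote the average over $i\in[k]$, and put $\bC_{t,s}=\ip{\bx_t}{\bx_s}$. We have a law of large numbers.
\begin{enumerate}
\item[(L)] For each fixed degree, with overwhelming probability, the average of every monomial of that degree in $(\zeta_{i,t})_{t\le T}$ is within $O(d^{-\delta/4})$ of its mean under the centered Gaussian law with covariance $\bC$.
\end{enumerate}
To prove it, partition $[k]$ into blocks of size between $d^\delta/3$ and $d^\delta$. For a block $\cA$, the sequences $(y_{i,t}^\cA)_t$ with $i\in\cA$ are conditionally independent and Gaussian. Their covariance is $\bC+O(d^{-1/4})$. The block average of a monomial is a polynomial of bounded degree with variance $O(d^{-\delta})$. The polynomial tail bound of Appendix~\ref{app:support}, a union bound and \eqref{eq:zeta} give (L).

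We also need an equation for $w_{i,t,s}=\frac1d\ip{a_i}{\bar\cJ_{t,s}a_i}$, where $w_{i,s,s}=0$. We claim that
\begin{equation}\label{eq:weq}
w_{i,t,s}=\bR_{t,s}+\eps^2\sum_{r=s}^{t-1}\bR_{t,r}\big[f_L'(\by_{i,r})w_{i,r,s}-\omega\bN_rw_{i,r+1,s}\big]+O(d^{-1/5}).
\end{equation}
Put $p_r=\bar\cJ_{r,s}a_i$, with $p_s=0$, and $\tilde p=B(\bar H_rp_r+\mathbf 1_{r=s}a_i)$. These vectors have norm at most $d^{1/2+o(1)}$. The vector $\bN_rp_{r+1}$ is the part of $\tilde p$ orthogonal to $\bx_{r+1}$. Hence
\[
\ip{a_i}{\tilde p}-d\bN_rw_{i,r+1,s}\prec d^{1/2+\delta}.
\]
Now use the identity $B=B_{\{i\}}(I-\frac\omega ka_ia_i^\sT B)$. By Lemma~\ref{lem:response} we also have
\[
\bar H_r=H_r^{\{i\}}+\tfrac1kf_L'(\by_{i,r})a_ia_i^\sT+O(Ld^{-1/4}).
\]
Up to an error of norm $d^{1/4+o(1)}$, it follows that
\[
p_{r+1}=D_r^{\{i\}}p_r+\Big(\mathbf 1_{r=s}+\eps^2\big[f_L'(\by_{i,r})w_{i,r,s}-\omega\bN_rw_{i,r+1,s}\big]\Big)Q_r^{\{i\}}a_i .
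\]
Solve this recursion and take the inner product with $a_i/d$. Then \eqref{eq:HW} and \eqref{eq:Rclose} give \eqref{eq:weq}.

\subsection{Convergence of the correlation and the response}

We drop the index $i$ inside averages. Since $B^{-1}=(1-\omega)I+\omega\Sigma$, the definitions give
\begin{align}
\bN_t\big[(1-\omega)\bC_{t+1,s}+\omega\Av(\by_{t+1}\by_s)\big]&=\Av\big(f_L(\by_t)\by_s\big),&&s\le t,\label{eq:E1}\\
\bN_t\big[(1-\omega)\bR_{t+1,s}+\omega\Av(w_{t+1,s})\big]&=\Av\big(f_L'(\by_t)w_{t,s}\big)+O(d^{-1/2}),&&s<t.\label{eq:E2}
\end{align}
The error in \eqref{eq:E2} comes from the rank one term in $\bar Q_t$. By \eqref{eq:lazy}, the quantities $\bN_t-1$, $\bR_{t+1,t}-1$ and $\|\bx_{t+1}-\bx_t\|$ are $O(\eps\log\alpha)$.

We argue by induction on $t$. The hypothesis is that, for all indices up to $t$,
\begin{equation}\label{eq:hyp}
|\bR_{r,s}-\sR(\eps r,\eps s)|\le1,\qquad|\bR_{r+1,s}-\bR_{r,s}|\le\eps^{3/4}.
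\end{equation}
No constant below depends on $t$.

\medskip
\noindent{\bf Step 1. A priori bounds.}
Let $\zeta_i^*=1+\max_{r\le T}|\zeta_{i,r}|$. Since $\eps^2L^2T\le C$, Gronwall's inequality applied to \eqref{eq:yeq} and \eqref{eq:weq} gives
\begin{equation}\label{eq:apriori}
|\by_{i,r}|\le C\zeta_i^*,\qquad|w_{i,r,s}|\le C\qquad\text{for }r\le t .
\end{equation}
The implicit terms in these equations have coefficients $O(\eps^2)$ and are absorbed on the left.

Next we bound $R^*=\max_s|\bR_{t+1,s}|$. Since $\Av f_L'(\by_r)\le\|\Sigma\|\le2$, the right side of \eqref{eq:E2} is $O(1)$. If $\omega=0$, this gives $R^*=O(1)$. If $\omega=1$, it gives $\Av w_{t+1,s}=O(1)$. Averaging \eqref{eq:weq} at time $t+1$ then yields $R^*\le C+C\eps R^*$. So $R^*=O(1)$ in both cases, and \eqref{eq:apriori} extends to $r=t+1$.

\medskip
\noindent{\bf Step 2. Expansion.}
For a family $(X_i)$, write $X=O_*(\eps^a)$ if $(\Av|X|^n)^{1/n}=O(\eps^{a-\theta})$ for all fixed $n$ and $\theta>0$. Only finitely many pairs $(n,\theta)$ are used. By (L), $\Av(\zeta^*)^{2n}\le C_nT$ for every fixed $n$, so $\zeta^*=O_*(1)$. Also by (L), $\zeta_{r+1}-\zeta_r=O_*(\eps)$. The truncation is negligible because
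\[
|f_L'(y)-y^2|\le\eps^2y^6,\qquad|f_L(y)-f(y)|\le\eps^2|y|^7 .
\]
Let $\phi(y)=y^3/3-\omega y$. Equations \eqref{eq:yeq} and \eqref{eq:weq} first give $\by_r=\zeta_r+O_*(\eps)$ and $w_{r,s}=\bR_{r,s}+O_*(\eps)$. Substitute these back and use \eqref{eq:hyp}. For $t'\le t+1$ we obtain
\begin{equation}\label{eq:expand}
\begin{split}
\by_{t'}&=\zeta_{t'}+\eps^2\sum_{r<t'}\bR_{t',r}\phi(\zeta_r)+O_*(\eps^2),\\
w_{t',s}&=\bR_{t',s}+\eps^2\sum_{s<r<t'}\bR_{t',r}\phi'(\zeta_r)\bR_{r,s}+O_*(\eps^{7/4}).
\end{split}
\end{equation}

\medskip
\noindent{\bf Step 3. The Euler scheme.}
For a centered Gaussian vector with covariance $\bC$, we have
\begin{gather*}
\E[\zeta_t\phi(\zeta_r)]=(1-\omega)\bC_{t,r},\qquad \E[\tfrac13\zeta_t^3\phi(\zeta_r)]=\nu(\bC_{t,r}),\qquad \E[\zeta_t^2\phi'(\zeta_r)]=\nu'(\bC_{t,r}),\\
\E[\zeta_t^2\phi(\zeta_r)\zeta_s]=2(1-\omega)\bC_{t,r}\bC_{t,s}+\nu'(\bC_{t,r})\bC_{r,s},\qquad \E\phi'(\zeta_r)=1-\omega .
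\end{gather*}
Insert \eqref{eq:expand} into \eqref{eq:E1} and \eqref{eq:E2}, and apply (L). If $\omega=1$, the first order terms on the left have mean zero. In that case
\begin{equation}\label{eq:white}
\Av(\by_{t'}\by_s)=\bC_{t',s}+O(\eps^{3/2}),\qquad\Av w_{t+1,s}=\bR_{t+1,s}+O(\eps^{3/2}).
\end{equation}
Put $c_t=2(1-\omega)\eps\sum_{r<t}\bR_{t,r}\bC_{t,r}$. In both models we find, up to errors $O(\eps^{3/2})$,
\begin{align*}
\bN_t\bC_{t+1,s}&=(1+\eps c_t)\bC_{t,s}+\eps^2\sum_{r<s}\bR_{s,r}\nu(\bC_{t,r})+\eps^2\sum_{r<t}\bR_{t,r}\nu'(\bC_{t,r})\bC_{r,s},\\
\bN_t\bR_{t+1,s}&=(1+\eps c_t)\bR_{t,s}+\eps^2\sum_{s<r<t}\bR_{t,r}\nu'(\bC_{t,r})\bR_{r,s}.
\end{align*}
Take $s=t$ in the first equation. Since $\bC_{t+1,t}=1-O(\eps^2\log^2\alpha)$,
\[
\bN_t=1+\eps c_t+\eps\bar\rho_t+O(\eps^{3/2}),\qquad \bar\rho_t=\eps\sum_{r<t}\bR_{t,r}\big[\nu(\bC_{t,r})+\bC_{t,r}\nu'(\bC_{t,r})\big].
\]
After division by $\bN_t$, the terms with $c_t$ cancel. What remains is the Euler scheme for \eqref{eq:CK} with step $\eps$ and local error $O(\eps^{3/2})$.

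Let $e_t$ be the largest deviation of $(\bC,\bR)$ from the sampled $(\sC,\sR)$ over indices up to $t$. Then
\[
e_{t+1}\le\max\big\{(1+C\eps)e_t+C\eps^{3/2},\ C\eps\log\alpha\big\}.
\]
Hence $e_{t+1}=O(\eps^{1/2})$. The scheme also gives $\bR_{t+1,s}-\bR_{t,s}=O(\eps)$. This proves \eqref{eq:hyp} at time $t+1$ and closes the induction.

The same expansion gives $\Av(f_L(\by_t)\by_t)=1+\eps(c_t+\bar\rho_t)+O(\eps^{3/2})$. Since $2(1-\omega)q+\nu(q)+q\nu'(q)=4\nu(q)$, Lemma~\ref{lem:CK} shows that $c_t+\bar\rho_t=4h(z_{\eps t})+o(1)$. Together with \eqref{eq:white}, this proves part (iii).

\subsection{Construction of the environments}

Let $\cB$ be small and $i\in\cB$. By \eqref{eq:force}, \eqref{eq:Rclose}, \eqref{eq:yeq} and \eqref{eq:zeta},
\begin{equation}\label{eq:implicit}
\by_{i,t}=\ip{a_i}{x_t^\cB}+\eps^2\sum_{s<t}R_{t,s}^\cB\big[f_L(\by_{i,s})-\omega N_s^\cB\by_{i,s+1}\big]+O(d^{-1/5}).
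\end{equation}
Let $\Lambda^\cB$ be the lower triangular matrix with entries $\Lambda^\cB_{t,s+1}=R_{t,s}^\cB N_s^\cB$ for $0\le s<t$, and zero elsewhere. Put
\[
S^\cB=(I+\omega\eps^2\Lambda^\cB)^{-1},\qquad \xi_t^\cB=\sum_{r\le t}S^\cB_{t,r}x_r^\cB,\qquad K_{t,s}^\cB=\sum_{s<r\le t}S^\cB_{t,r}R_{r,s}^\cB .
\]
The entries of $\Lambda^\cB$ are bounded, so the rows of $S^\cB-I$ have $\ell^1$ norm $O(\eps)$. The preceding subsection and \eqref{eq:Rclose} therefore give \eqref{eq:env}, simultaneously for all $\cB$, with overwhelming probability.

Whether $(\xi^\cB,K^\cB)$ is defined and satisfies \eqref{eq:env} depends only on $(a_j)_{j\notin\cB}$. If it does not, replace it by a fixed environment. One is given by an isometric copy of $(z_{\eps t})_{t\le T}$ in $\R^d$, together with the sampled $\sR$.

Applying $S^\cB$ to \eqref{eq:implicit} gives \eqref{eq:site}. The comparison of $\xi^\cB$ with $\xi^{\{i\}}$ follows from Lemma~\ref{lem:response}, \eqref{eq:Rclose} and \eqref{eq:zeta}. This proves part (i).

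We prove part (ii) by induction on $t$. It holds at $t=0$, since $y_0=\by_0$. Suppose that it holds up to a time $t<\min\{t_0,T\}$. The functions $f$ and $f_L$ then agree at the overlaps outside $\cA$. So each step of \eqref{eq:iter} so far differs from a truncated step by at most
\[
Ck^{-1/2}|\cA|^{1/2}\max_{s\le t}\|y_s\|_\infty^3 .
\]
Property (S) gives the required bound on $\|y_{t+1}-\by_{t+1}\|$. In particular $\|y_{t+1}\|_\infty\le d^{32\delta}$.

Thus $x_0,\dots,x_{t+1}$ is a forced orbit for $\cA$, with forces $f(y_{i,s})-\omega N_sy_{i,s+1}$. Each force is at most $3d^{32\delta}$ in absolute value, so their sum is at most $d^{1/20}$. Apply Lemma~\ref{lem:response} to this orbit and to the truncated one. For $j\notin\cA$ we get $|y_{j,t+1}-\by_{j,t+1}|\le2d^{-1/4}$, and hence $|y_{j,t+1}|\le L$.

For $i\in\cA$ and small $\cB\ni i$, the same lemma together with \eqref{eq:Rclose} and \eqref{eq:zeta} gives \eqref{eq:implicit} with $(y,f)$ in place of $(\by,f_L)$. The error is at most $d^{-1/4+32\delta+o(1)}\le d^{-1/5}$. Applying $S^\cB$ completes the induction. \qed

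\section{Supporting lemmas}\label{app:support}

We use the following standard inequalities \cite{BLM13,Jan97,Ver18}. Here $a$ is a standard Gaussian vector and $r>0$.
\begin{itemize}
\item (Singular values.) For an $n\times d$ standard Gaussian matrix, with probability at least $1-2e^{-r^2/2}$ the largest singular value is at most $\sqrt n+\sqrt d+r$, and the smallest is at least $\sqrt n-\sqrt d-r$.
\item (Hanson--Wright.) $\P(|\ip{a}{Qa}-\operatorname{Tr}Q|>r)\le2\exp(-c\min\{r^2/\|Q\|_F^2,\ r/\|Q\|\})$.
\item (Polynomial tails.) If $X$ is a polynomial of degree $n$ in $a$, then $\P(|X-\E X|>r\sqrt{\operatorname{Var}X})\le C_n\exp(-c_nr^{2/n})$.
\item (Bernstein.) Let $X_1,\dots,X_k$ be independent, with $\E|X_j|^n\le n!\,vb^{n-2}$ for all $n\ge2$. Then $|\sum_j(X_j-\E X_j)|\le C(\sqrt{kvr}+br)$ with probability at least $1-2e^{-r}$.
\end{itemize}

\begin{lem}\label{lem:unif}
With overwhelming probability, $\|\Sigma-I\|\le C\eps$ and $\|a_i\|^2=(1+o(1))d$ for all $i$. Every entry of $\frac1dABA^\sT-I$ is at most $d^{\delta-1/2}$ in absolute value. For all $\|x\|\le1$,
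\begin{gather}
\Big\|\frac1k\sum_jf_L'(\ip{a_j}{x})a_ja_j^\sT-\|x\|^2I-2xx^\sT\Big\|\le C\eps\log\alpha,\label{eq:hess}\\
\Big\|\frac1k\sum_jf_L(\ip{a_j}{x})a_j-\|x\|^2x\Big\|\le C\eps\log\alpha .\label{eq:grad}
\end{gather}
These two bounds and the bound on $\Sigma$ remain true when any small set is omitted from the sums.
\end{lem}

\begin{proof}
The bound on $\Sigma$ follows from the singular value estimate with $r=\sqrt d$. For a fixed unit vector $v\in\R^k$, the variable $\frac1d\ip{v}{ABA^\sT v}$ has the law of $\chi^2_d/d$ if $\omega=0$. If $\omega=1$, it has the law of $\alpha\chi^2_d/(\chi^2_d+\chi^2_{k-d})$, with independent chi-square variables. Concentration of these variables and polarization give the bounds on the entries and on $\|a_i\|$.

There are $e^{o(d)}$ sets $S\subset[k]$ with $|S|\le2k\alpha^{-4}$. The singular value estimate and a union bound give
\begin{equation}\label{eq:sparse}
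\Big\|\sum_{j\in S}a_ja_j^\sT\Big\|\le9d\qquad\text{for all such }S .
\end{equation}

Fix $\|x\|\le1$ and a unit vector $v\in\R^d$, and let $X_j=f_L'(\ip{a_j}{x})\ip{a_j}{v}^2$. Its mean is $\|x\|^2+2\ip{x}{v}^2+O(\eps^2)$. For $n\ge2$,
\[
\E X_j^n\le L^{2(n-2)}\,\E\big[\ip{a_j}{x}^4\ip{a_j}{v}^{2n}\big]\le C\,n!\,(CL^2)^{n-2}.
\]
Apply Bernstein's inequality with $r=Cd\log\alpha$, and recall that $L^2=M^2/\eps$. A union bound over $v$ in a $\frac14$-net of the sphere proves \eqref{eq:hess} for all $x$ in an $\alpha^{-3}$-net of the ball.

Now let $\|x-x'\|\le\alpha^{-3}$. At most $2k\alpha^{-4}$ indices satisfy $|\ip{a_j}{x-x'}|>\alpha^{-1}$. By \eqref{eq:sparse}, they change the matrix in \eqref{eq:hess} by at most $9L^2d/k=O(\eps)$. The other indices change it by at most $2L\alpha^{-1}\|\Sigma\|=O(\eps)$. This proves \eqref{eq:hess} for every $x$.

By \eqref{eq:sparse}, omitting a small set changes this matrix and $\Sigma$ by $O(\eps)$. Finally, integrating \eqref{eq:hess} along the segment from $0$ to $x$ gives \eqref{eq:grad}, with or without the omitted set.
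\end{proof}

\end{document}
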